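# A short proof of bootstrap consistency for local spatial statistics with application to simultaneous tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests of local spatial association require the null distributions of statistics such as Getis and Ord's $G_i$, Moran's $I_i$ and Geary's $c_i$. Mei, Xu and Chen showed that the bootstrap approximates these distributions strongly consistently in the Kolmogorov distance. They assumed binary weights and an i.i.d. sample from a continuous distribution with finite positive variance, together with a non-zero mean for $G_i$ and $o(n)$ neighbors for $G_i$ and $I_i$. This paper gives one short proof of all three theorems. The statistics are built from three linear forms and two seminorms, so a single second-moment bound compares them with their bootstrap versions, and no limit theorem for resampled variables is needed. Brief supplements remove the condition on the number of neighbors and make the convergence uniform over all locations that have a neighbor.

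**MSC:** Primary 62G09; secondary 62G20

**Keywords:** Local spatial statistic; Bootstrap; Strong consistency; Kolmogorov distance; Quantile coupling

## 1 Introduction

Spatial association often varies across a study region, and local statistics are designed to show where it occurs. The standard examples are the statistic $G_i$ of Getis and Ord [6] and Anselin's local versions $I_i$ and $c_i$ of the Moran and Geary statistics [1]. A location typically has few neighbors, so the null distributions of these statistics can be far from normal even in a large sample.

Resampling is the usual remedy. Anselin [1] used random permutations, for which Kashlak and Yuan [8] obtained analytic tail bounds. Efron's bootstrap [5] was studied for the global Moran test by Jin and Lee [7] and was proposed for local statistics by Yan et al. [12]. Mei, Xu and Chen [10] then proved its strong consistency for $G_i$, $I_i$ and $c_i$. Their proof, the only one we know of, uses seven lemmas and treats the three statistics one at a time, each for bounded and for growing neighborhoods. It expands the statistic and its bootstrap version separately, and so needs laws of large numbers and a central limit theorem for resampled variables, whose distribution changes with $n$. The general theory of Austern and Syrgkanis [2] allows non-normal limits, but requires twelve moments and a vanishing influence of each observation. Neither is available here.

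The aim of this paper is a simpler proof of the three theorems of [10]. We write the statistics in terms of five functions of the sample, each satisfying $|\varphi(y)-\varphi(y')|\le|\varphi(y-y')|$. When a sample from the population and a bootstrap sample are generated from the same uniform variables, their difference has i.i.d. coordinates with a small second moment. The inequality then transfers all the required limits from the first sample to the second. The bootstrap statistics are never expanded, and the size of the neighborhood matters only in identifying the limits.

The tools are classical. The quantile coupling and its use for linear statistics belong to the Mallows distance method [9], as developed for the bootstrap by Bickel and Freedman [4, Sect. 8]; that distance is also used in [10]. Treating the empirical distributions as a fixed convergent sequence is a standard device; see Beran [3]. The simplification here comes from applying the coupling to all five functions at once, including the sample centering and the square roots of the two sums of squares.

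Section 2 states the theorems and Sect. 3 proves them. Section 4 draws a consequence for tests performed at all locations, and Sect. 5 concludes.

## 2 Main results

Let $X_1,X_2,\ldots$ be i.i.d. with distribution function $F$, mean $\mu$ and variance $\sigma^2$. For $n\ge2$, place $X_j$ at location $j$, and let $W=(w_{ij})_{n\times n}$ be a non-random matrix with entries in $\{0,1\}$ and zero diagonal. Consider a reference location $i$ with

$$k=k_n=\sum_{j=1}^n w_{ij}\ge1$$

neighbors. Both $W$ and $i$ may depend on $n$. In the notation of [10], $w_{ij}=w_{ij}(d)$ and $k=W_{in}^2$. With $\bar X$ the sample mean, the statistics as normalized there are

$$G_i=\frac{n-1}{\sqrt k}\,\frac{\sum_j w_{ij}(X_j-\bar X)}{\sum_{j\ne i}X_j},\qquad
I_i=\frac n{\sqrt k}\,\frac{(X_i-\bar X)\sum_j w_{ij}(X_j-\bar X)}{\sum_j(X_j-\bar X)^2},$$

$$c_i=\frac nk\,\frac{\sum_j w_{ij}(X_i-X_j)^2}{\sum_j(X_j-\bar X)^2}.$$

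A ratio with zero denominator is taken to be $0$.

Let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$. For a statistic $T$, let $T^*$ be its value on $n$ independent draws from $F_n$, and let $P^*$ denote probability given the data. Put

$$\Delta_n(T)=\sup_{x\in\mathbb R}\bigl|P^*(T^*\le x)-P(T\le x)\bigr|.$$

**Definition 1** The bootstrap is *strongly consistent* for $T$ in the Kolmogorov distance if $\Delta_n(T)\to0$ almost surely.

The following are Theorems 1–3 of [10].

**Theorem 1** *If $F$ is continuous, $0<\sigma^2<\infty$, $\mu\ne0$ and $k_n/n\to0$, then $\Delta_n(G_i)\to0$ almost surely.*

**Theorem 2** *If $F$ is continuous, $0<\sigma^2<\infty$ and $k_n/n\to0$, then $\Delta_n(I_i)\to0$ almost surely.*

**Theorem 3** *If $F$ is continuous and $0<\sigma^2<\infty$, then $\Delta_n(c_i)\to0$ almost surely.*

## 3 Proofs of the main results

### 3.1 Preliminaries and lemmas

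We write $\rightsquigarrow$ for convergence in distribution. We take for granted the strong law of large numbers and the central limit theorem for a single i.i.d. sequence, Fatou's lemma, and the Slutsky and continuous mapping theorems [11, Chap. 2]. The two lemmas below are classical and have counterparts in [10]. We prove them so that the argument is self-contained.

**Lemma 1** (Pólya) *If distribution functions $H_n$ converge pointwise to a continuous distribution function $H$, then they converge uniformly.*

*Proof* Given an integer $q\ge2$, choose $x_j$ with $H(x_j)=j/q$ for $0<j<q$. By monotonicity, $\sup_x|H_n(x)-H(x)|\le 1/q+\max_j|H_n(x_j)-H(x_j)|$. Let $n\to\infty$ and then $q\to\infty$. □

For $0<u<1$, let $Q(u)=\inf\{x:F(x)\ge u\}$, and define $Q_n$ from $F_n$ in the same way. Since $Q(u)\le x$ if and only if $u\le F(x)$, the variable $Q(U)$ has distribution $F$ when $U$ is uniform on $(0,1)$. Likewise, $Q_n(U)$ has distribution $F_n$.

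**Lemma 2** (cf. [4, Sect. 8]) *If $EX_1^2<\infty$, then $\delta_n^2:=\int_0^1(Q_n-Q)^2\,du\to0$ almost surely.*

*Proof* By the strong law, almost surely $F_n(x)\to F(x)$ for all rational $x$, and $\int Q_n^2=n^{-1}\sum_jX_j^2\to\int Q^2$. Fix such a sample sequence.

Suppose that $Q$ is continuous at $u$, and take rationals $x<Q(u)<x'$. Then $F(x)<u<F(x')$. For large $n$ the same inequalities hold for $F_n$, so $x<Q_n(u)\le x'$. Thus $Q_n\to Q$ outside the countable set of jumps of $Q$. By Fatou's lemma, $\liminf\int(Q_n+Q)^2\ge4\int Q^2$, and therefore

$$0\le\delta_n^2=2\int Q_n^2+2\int Q^2-\int(Q_n+Q)^2\longrightarrow0.\qquad\square$$

### 3.2 Proofs of the theorems

*Proof of Theorems 1–3* Relabeling the locations changes neither the null distributions nor the bootstrap distributions. We therefore number the locations $0,\ldots,n-1$, with reference location $0$ and neighbors $1,\ldots,k$. For $y\in\mathbb R^n$ with average $\bar y$, define the linear forms

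$$m(y)=\frac1{n-1}\sum_{j=1}^{n-1}y_j,\qquad r(y)=y_0-\bar y,\qquad a(y)=\frac1{\sqrt k}\sum_{j=1}^k(y_j-\bar y)$$

and the seminorms

$$s(y)=\Bigl(\frac1n\sum_{j=0}^{n-1}(y_j-\bar y)^2\Bigr)^{1/2},\qquad b(y)=\Bigl(\frac1k\sum_{j=1}^k(y_0-y_j)^2\Bigr)^{1/2}.$$

As functions of the sample,

$$G_i=a/m,\qquad I_i=ra/s^2,\qquad c_i=b^2/s^2.\tag{1}$$

Fix a sample sequence for which $\delta_n\to0$. By Lemma 2, it suffices to show that the numerical sequence $\Delta_n$ then tends to $0$. For this it is enough that every subsequence has a further subsequence along which $\Delta_n\to0$. We may thus assume that $k$ is constant or that $k\to\infty$.

*Step 1: Comparison of the two samples.* On an auxiliary probability space, take independent uniform variables $U_0,U_1,\ldots$ on $(0,1)$, and set

$$Y=\bigl(Q(U_j)\bigr)_{0\le j<n},\qquad Y^*=\bigl(Q_n(U_j)\bigr)_{0\le j<n}.$$

The statistics (1) have their null distributions at $Y$ and their bootstrap distributions at $Y^*$. The coordinates of $D=Y^*-Y$ are i.i.d., with second moment $\delta_n^2$ and variance $\tau^2\le\delta_n^2$. Hence

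$$Em(D)^2\le\delta_n^2,\qquad Er(D)^2=Es(D)^2=\Bigl(1-\frac1n\Bigr)\tau^2,$$

$$Ea(D)^2=\Bigl(1-\frac kn\Bigr)\tau^2,\qquad Eb(D)^2=2\tau^2.$$

Every linear form or seminorm $\varphi$ satisfies $|\varphi(Y^*)-\varphi(Y)|\le|\varphi(D)|$. Consequently,

$$E\bigl(\varphi(Y^*)-\varphi(Y)\bigr)^2\le2\delta_n^2\to0\qquad\text{for }\varphi=m,r,a,s,b.\tag{2}$$

*Step 2: The common limits.* Put $\xi_j=Q(U_j)-\mu$ and $Z_n=k^{-1/2}\sum_{j=1}^k\xi_j$. If $k$ is constant, let $Z=Z_n$ and $B=k^{-1}\sum_{j=1}^k(\xi_0-\xi_j)^2$. If $k\to\infty$, let $Z\sim N(0,\sigma^2)$ be independent of the $\xi_j$, and let $B=\xi_0^2+\sigma^2$. Expanding the squares and applying the strong law gives

$$m(Y)\to\mu,\qquad s(Y)\to\sigma,\qquad b(Y)\to\sqrt B\qquad\text{in probability}.\tag{3}$$

Moreover, $Z_n\rightsquigarrow Z$, trivially or by the central limit theorem. Since $Z_n$ and $Z$ are independent of $\xi_0$, the joint distribution functions factorize, and $(\xi_0,Z_n)\rightsquigarrow(\xi_0,Z)$. With $\bar\xi=\bar Y-\mu$, we have $r(Y)=\xi_0-\bar\xi$ and $a(Y)=Z_n-\sqrt k\,\bar\xi$, where $E\bar\xi^2=\sigma^2/n$. Hence

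$$\bigl(r(Y),a(Y)\bigr)\rightsquigarrow(\xi_0,Z)\qquad\text{if }k/n\to0.\tag{4}$$

By (2), statements (3) and (4) also hold with $Y^*$ in place of $Y$. By (1) and the Slutsky and continuous mapping theorems, at both $Y$ and $Y^*$,

$$G_i\rightsquigarrow Z/\mu,\qquad I_i\rightsquigarrow\xi_0Z/\sigma^2,\qquad c_i\rightsquigarrow B/\sigma^2\tag{5}$$

under the hypotheses of Theorems 1, 2 and 3, respectively. The last limit uses only (3), so it needs no condition on $k/n$.

*Step 3: Continuity of the limits.* The $\xi_j$ have no atoms, because $F$ is continuous. Neither has $Z$, which is normal or a sum of independent atomless variables. In particular, $Z\ne0$ almost surely. Given $(Z,\xi_1,\xi_2,\ldots)$, which is independent of $\xi_0$, both $\xi_0Z$ and $B$ are thus non-constant polynomials in $\xi_0$. Such a polynomial takes each value at finitely many points, so $\xi_0Z$ and $B$ have no atoms either.

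By (5) and Lemma 1, the null and bootstrap distribution functions converge uniformly to the same limit. Hence $\Delta_n\to0$. □

The three theorems are now proved. The following remark goes beyond them.

*Remark 1* Theorems 1 and 2 remain true without the condition $k_n/n\to0$. To prove this, put $l=n-k\ge1$ and replace $a$ by $\tilde a=\sqrt{n/l}\,a$. This multiplies a statistic and its bootstrap version by the same positive constant, so $\Delta_n$ is unchanged. Since $E\tilde a(D)^2=\tau^2$, the bound (2) holds for $\tilde a$. Also,

$$\tilde a(Y)=\sqrt{l/n}\,Z_n-\sqrt{k/n}\,Z_n',\qquad Z_n'=\frac1{\sqrt l}\Bigl(\xi_0+\sum_{j=k+1}^{n-1}\xi_j\Bigr).$$

Pass to a subsequence along which $k/n$ converges and $l$ is constant or tends to infinity. The case $k/n\to0$ has been treated, so assume that the limit is positive. Then $k\to\infty$.

If $l\to\infty$, discard the negligible term $\xi_0/\sqrt l$ and apply the central limit theorem to the two independent sums. This gives $(r(Y),\tilde a(Y))\rightsquigarrow(\xi_0,Z)$ with $Z\sim N(0,\sigma^2)$ independent of $\xi_0$, and the proof ends as before.

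If $l$ is constant, then $k/n\to1$, $\sqrt{l/n}\,Z_n\to0$ in $L^2$, and the law of $(\xi_0,Z_n')$ does not depend on $n$. Thus $(r(Y),\tilde a(Y))\rightsquigarrow(\xi_0,Z)$ with $Z=-l^{-1/2}\sum_{j=0}^{l-1}\xi_j$. Given $\xi_1,\xi_2,\ldots$, the variables $Z$ and $\xi_0Z$ are polynomials in $\xi_0$ of degrees one and two. They have no atoms, and the proof again ends as before.

## 4 Application to simultaneous tests of local spatial association

In practice a local test is carried out at every location, as in the analysis of 506 Boston census tracts in [10]. The proof above covers all locations at once. Let $L_n$ be the set of locations with at least one neighbor, and assume that it is non-empty.

**Corollary 1** *Let $F$ be continuous with $0<\sigma^2<\infty$. Let $T_i$ denote $I_i$, $c_i$ or, if $\mu\ne0$, $G_i$. For any sequence of non-random binary matrices with zero diagonal,*

$$\max_{i\in L_n}\Delta_n(T_i)\to0\quad\text{almost surely}.$$

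*Proof* Fix a sample sequence with $\delta_n\to0$, a condition that does not involve the locations. Section 3.2, including Remark 1, shows that $\Delta_n(T_{i_n})\to0$ for every sequence $i_n\in L_n$. Choose $i_n$ to attain the maximum. □

For an observed value $t_i$, the bootstrap $p$-value $P^*(T_i^*\le t_i)$ differs from the exact null $p$-value $P(T_i\le t_i)$ by at most $\Delta_n(T_i)$. Taking left limits gives the same bound for upper tails. Under the assumptions of the corollary, the largest error among all these $p$-values therefore tends to zero almost surely. This statement concerns the exact bootstrap distribution and does not include Monte Carlo error.

## 5 Final remarks

The bootstrap enters the proof only through inequality (2), whose right-hand side depends on neither the location nor the number of neighbors. The rest concerns one i.i.d. sequence, and continuity of $F$ serves only to exclude atoms in the limits. The argument gives no rate for $\Delta_n$. Deriving one from (2) would require quantitative bounds on the probability that the statistics fall in a short interval.
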